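\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\J}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\sS}{\mathscr S}
\newcommand{\h}{\mathsf h}
\newcommand{\sv}{\mathsf v}
\newcommand{\1}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[Range of validity of the Hopf formula]{The range of validity of the Hopf formula\\ for mean-field spin glasses}
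\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Issa and Mourrat showed that the free energy of multi-species spin glasses with centered $\pm1$ spins is given by a Hopf formula. We determine how far this formula extends. With deterministic external fields $(h_s)$, it holds for all temperatures and all paths if and only if $\tanh^2h_s\le 1/3$ for every species. We also give an exact criterion for integrable random fields whose absolute value is unimodal. For a fixed bounded field beyond the threshold and a non-degenerate covariance, the formula is false at high temperature and true again at low temperature. Finally, among all spin distributions on the unit ball of $\R^D$, it holds for every covariance precisely for point masses and for laws on two antipodal points with weights at most $(3+\sqrt3)/6$.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find the spin distributions for which the limit free energy of a mean-field spin glass is given by the Hopf formula. Chen, Issa and Mourrat \cite{CIM} proved this formula for multi-species models with centered $\pm1$ spins. They also recalled from \cite[Section~6]{M} that it cannot hold once one of the two spin values has probability larger than $(3+\sqrt3)/6$. We prove that this number is the exact threshold, and that no other non-trivial bounded spin distribution obeys the formula for every covariance.

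We begin with Ising spins. Let $\sS$ be a finite set, and let $(I_{N,s})_{s\in\sS}$ be a partition of $\{1,\dots,N\}$. We assume that $\lambda_N=(|I_{N,s}|/N)_{s\in\sS}$ converges to a vector $\lambda$ with positive entries. Let $\xi:\R^\sS\to\R$ be an everywhere convergent power series with nonnegative coefficients and $\xi(0)=0$. It need not be convex. The Hamiltonian is the centered Gaussian field on $\{-1,1\}^N$ with
\[
\E[H_N(\sigma)H_N(\sigma')]=N\xi\Big(\Big(\frac1N\sum_{i\in I_{N,s}}\sigma_i\sigma_i'\Big)_{s\in\sS}\Big).
\]
For each $s$, let $\h_s$ be an integrable real random variable, possibly constant. Each site $i\in I_{N,s}$ receives an independent copy $h_i$ of $\h_s$. For $t\ge0$, we set
\begin{equation}\label{e.FN}
\bar F_N(t,0)=-\frac1N\E\log\sum_{\sigma}2^{-N}\exp\Big(\sqrt{2t}H_N(\sigma)-Nt\xi(\lambda_N)+\sum_{i=1}^Nh_i\sigma_i\Big).
\end{equation}

Let $\Q$ be the cone of right-continuous nondecreasing paths $q:[0,1)\to\R_+$, and let $\Q_\ell=\Q\cap L^\ell$. For $q\in\Q_\infty^\sS$, the enriched free energy $\bar F_N(t,q)$ is defined as in \cite[Section~3]{CIM}. One adds $\sqrt2\sum_iw_i(\omega)\sigma_i-N\lambda_N\cdot q(1)$ to the exponent in \eqref{e.FN} and integrates $\omega$ against a Poisson--Dirichlet cascade. Here the $w_i$ are independent Gaussian fields, with covariance $q_s(\omega\wedge\omega')$ for $i\in I_{N,s}$. The result is Lipschitz in $q$ for the $L^1$ norm, uniformly in $N$, and thus extends to $\Q_1^\sS$. The limit
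\[
f(t,q)=\lim_{N\to\infty}\bar F_N(t,q)
\]
exists by \cite{BM}; see Proposition~\ref{p.bounds} for random fields. At $t=0$ it equals
\[
\psi(q)=\sum_{s\in\sS}\lambda_s\,\E\,\psi_\circ(q_s;\h_s),
\]
where $\psi_\circ(\cdot\,;x)$ is the cascade transform of one spin in the field $x$, recalled in \eqref{e.psi}. For a function $\chi$ on $\Q_\infty^\sS$, we write
\begin{equation}\label{e.hopf}
\cH[\chi](t,q)=\sup_{p\in\Q_\infty^\sS}\ \inf_{r\in\Q_\infty^\sS}\Big\{\chi(r)+\la p,q-r\ra+t\int_0^1\xi(p)\Big\},
\end{equation}
with $\la\cdot,\cdot\ra$ the scalar product of $L^2$. The \emph{Hopf formula} is the identity $f=\cH[\psi]$. It is proved in \cite[Theorem~1.1]{CIM} when all the fields vanish.

A random variable is \emph{unimodal} if its distribution function is convex to the left of some point and concave to the right of it. For instance, $|\h|$ is unimodal if $\h$ is constant, uniform on an interval, or Gaussian with any mean and variance.

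\begin{theorem}[Sharp threshold]\label{t.main}
Assume that $|\h_s|$ is unimodal for every $s\in\sS$. The following are equivalent.
\begin{enumerate}
\item We have $f(t,q)=\cH[\psi](t,q)$ for every $t\ge0$ and $q\in\Q_2^\sS$.
\item The function $\psi$ is convex on $\Q_1^\sS$.
\item For every $s\in\sS$,
\begin{equation}\label{e.criterion}
\E\big[(1-\tanh^2\h_s)(1-3\tanh^2\h_s)\big]\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

For a deterministic field, \eqref{e.criterion} says that $\tanh^2\h_s\le1/3$. Equivalently, both weights $e^{\pm\h_s}/(2\cosh\h_s)$ are at most $(3+\sqrt3)/6$. Up to a positive factor, the left side of \eqref{e.criterion} is the second derivative of $\psi$ at the origin along constant paths. The necessity of \eqref{e.criterion} is therefore the observation of \cite{M}. What is new is that this one number controls the Hessian of $\psi$ at every path and in every direction, for any number of levels of replica symmetry breaking. The unimodality assumption cannot be dropped; see Remark~\ref{r.unimodal}.

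The obstruction in \cite{M} occurs at $t=0$ and $q\neq0$. Our second result is about the original model, in which $q=0$. The field is kept fixed as $t$ varies.

\begin{theorem}[Beyond the threshold]\label{t.beyond}
Let $a=(\lambda_s\E\tanh^2\h_s)_{s\in\sS}$.
\begin{enumerate}
\item Suppose that \eqref{e.criterion} fails for some $s$ such that $\partial_s\xi(a)>0$. There are $c,t_0>0$ such that
\[
f(t,0)\ge\cH[\psi](t,0)+ct\qquad\text{for every }t\in[0,t_0].
\]
\item Suppose that the fields are bounded and that $\partial_s\xi(\lambda)>0$ for every $s$. There is $t_1<\infty$ such that
\[
f(t,0)=\cH[\psi](t,0)\qquad\text{for every }t\ge t_1.
\]
\end{enumerate}
\end{theorem}

Both parts apply to the Sherrington--Kirkpatrick model and to the bipartite model in a uniform field $h$ with $\tanh^2h>1/3$.

We next allow arbitrary spins, in the one-species setting of \cite{BCHIM}. Let $\mu$ be a probability measure on the unit ball of $\R^D$, and view a configuration $\sigma$ as a $D\times N$ matrix. A function $\xi:\R^{D\times D}\to\R$ is \emph{admissible} if it is an everywhere absolutely convergent power series with $\xi(0)=0$ and if, for every $N$, the kernel $N\xi(\sigma\sigma'^{\mathsf T}/N)$ is the covariance of a centered Gaussian field $H_N$ on $\R^{D\times N}$. We set
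\[
\bar F_N^\mu(t,0)=-\frac1N\E\log\int\exp\Big(\sqrt{2t}H_N(\sigma)-Nt\xi(\sigma\sigma^{\mathsf T}/N)\Big)\d\mu^{\otimes N}(\sigma).
\]
Paths now take values in the positive semidefinite matrices, both in the enriched free energy and in \eqref{e.hopf}. We write $\psi_\mu=\bar F_1^\mu(0,\cdot)$ and $f_\mu=\lim_N\bar F^\mu_N$. This limit exists by \cite[Theorem~1.1]{BCHIM}.

\begin{theorem}[Classification]\label{t.class}
For a probability measure $\mu$ on the unit ball of $\R^D$, the following are equivalent.
\begin{enumerate}
\item We have $f_\mu(t,q)=\cH[\psi_\mu](t,q)$ for every admissible $\xi$, every $t\ge0$ and every square-integrable path $q$.
\item We have $f_\mu(t,0)=\cH[\psi_\mu](t,0)$ for every $t\ge0$ and every $\xi$ of the form $\xi(A)=(e\cdot Ae)^n$, with $e$ a unit vector and $n\ge2$.
\item The function $\psi_\mu$ is convex.
\item Either $\mu$ is a point mass, or $\mu=w\delta_\sv+(1-w)\delta_{-\sv}$ with $w(1-w)\ge1/6$.
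\end{enumerate}
\end{theorem}

In particular, symmetry does not help: the formula fails for some pure $n$-spin model with spins uniform on $\{-1,0,1\}$ or on $[-1,1]$. The theorem does not exclude that the formula holds for a restricted class of covariances, such as the diagonal ones used in \cite{CIM}.

One may hope to restore convexity by fixing the self-overlap, the magnetization, and perhaps some further moments. Our last result shows that no fixed finite list of this kind works for all laws. For $D=1$ and a continuous $g:[-1,1]\to\R^d$, define the constrained transform
\begin{equation}\label{e.constrained}
\varphi_{\mu,g}(q)=\sup_{y\in\R^d}\Big\{\psi_{e^{y\cdot g}\mu}(q)+y\cdot\int g\d\mu\Big\}.
\end{equation}
If $y\cdot g$ is replaced by an arbitrary bounded measurable function, the supremum is convex for every $\mu$, by \cite[Theorem~1.1]{BCHIM}.

\begin{theorem}[Finitely many constraints]\label{t.moments}
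Let $g:[-1,1]\to\R^d$ be continuous, with $g_1(x)=x^2$. There is a symmetric, finitely supported probability measure $\mu$ on $[-1,1]$ such that $\varphi_{\mu,g}$ is not convex.
\end{theorem}

The proof of Theorem~\ref{t.main} has three steps.

(1) As in \cite{CIM}, the Hessian of $\psi_\circ(\cdot\,;x)$ is nonpositive off the diagonal, so it is enough to show that its row sums are nonnegative. These row sums are the second derivatives in $x$ of the functions $R(x)=\partial_q\psi_\circ(q;x)(\alpha)$.

(2) At $x=0$, it suffices to know that $R$ increases with $|x|$. Away from the origin we need to know where $R$ is convex, uniformly over paths. We prove that \emph{$R$ is always a nondecreasing convex function of $\tanh^2x$}. The zero path, for which $R=\tanh^2$, is thus the worst case.

(3) We pass from convexity to the Hopf formula with the critical point argument of \cite{CIM} and a lower bound deduced from \cite{BM}.

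\medskip
\noindent\textbf{Related works.}
The convexity of $\psi_\circ(\cdot\,;0)$ was proved in \cite{CIM} and, concurrently, by Ho \cite{Ho}. The sign of the off-diagonal part of the Hessian goes back to Panchenko \cite{P}; we rederive it from an explicit formula. Another proof of the Hopf formula for centered spins is given in \cite{CCM}. For spherical models, the initial condition is convex in every deterministic field, so that there is no threshold \cite{CMsph}. Maximum principles for quantities derived from the Parisi equation are also used in the study of the Parisi measure, see for instance \cite{L}. We make no claim of novelty for the elementary bounds in Lemma~\ref{l.basic}.

Boursier and Mourrat \cite{BM} identified the free energy in any deterministic field, as an infimum over magnetizations of Hopf formulas. This was extended to vector spins in \cite{BCHIM}, with a minimum over all single-spin laws. For deterministic fields, $\cH[\psi]$ is what results from exchanging the infimum over magnetizations with the supremum over $p$. Theorem~\ref{t.main} can thus be read as a minimax theorem with a sharp range of validity. Theorems~\ref{t.beyond}~(1) and~\ref{t.class} show that the additional minimization in these works cannot be dispensed with outside this range. To our knowledge, the convexity of $\psi_\circ(\cdot\,;x)$ was not known for any $x\ne0$.

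When $\psi$ is convex, $\cH[\psi]$ is the viscosity solution of the associated Hamilton--Jacobi equation \cite{CX}. Our negative results concern the variational formula only, and say nothing about that equation.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{s.convex} contains the proof of convexity. We prove Theorem~\ref{t.main} in Section~\ref{s.main} and Theorem~\ref{t.beyond} in Section~\ref{s.beyond}. Section~\ref{s.general} deals with general spins and proves Theorems~\ref{t.class} and~\ref{t.moments}.

\section{Convexity of \texorpdfstring{$\psi$}{psi}}\label{s.convex}

In this section, paths are scalar and primes denote derivatives in $x$. Throughout the paper, $Z$ is a standard Gaussian variable. Let $q\in\Q_\infty$, fix $T>q(1)$, and let $\zeta(v)$ be the Lebesgue measure of $\{\alpha:q(\alpha)\le v\}$. Let $\Phi$ solve the Parisi equation
\[
-\partial_v\Phi=\Phi''+\zeta\,(\Phi')^2\quad\text{on }[0,T]\times\R,\qquad\Phi(T,x)=\log\cosh x.
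\]
The cascade transform is
\begin{equation}\label{e.psi}
\psi_\circ(q;x)=T-\Phi(0,x).
\end{equation}
It does not depend on $T$, and it is $1$-Lipschitz in $x$ and in $q\in L^1$. We set
\[
u=\Phi',\qquad\gamma=\Phi'',\qquad\kappa=-\gamma'/\gamma,\qquad\cL=\partial_v+\partial_x^2+2\zeta u\,\partial_x,
\]
and let $X$ solve $\mathrm dX_v=2\zeta(v)u(v,X_v)\d v+\sqrt2\d B_v$. We use the following standard facts \cite{AC,JT}. The function $u$ is odd in $x$, we have $|u|\le1$ and $0<\gamma\le1$, and each $x$-derivative of $u$ is continuous and bounded, uniformly in $\zeta$ for fixed $T$.

For $0\le v\le\tau\le T$, define
\[
R_\tau(v,x)=\E\big[u(\tau,X_\tau)^2\mid X_v=x\big].
\]
This function is even in $x$. Since $(\cL w)'=\cL w'+2\zeta\gamma w'$ for smooth $w$, we have
\begin{equation}\label{e.eqs}
\cL u=0,\quad\cL\gamma=-2\zeta\gamma^2,\quad\cL\gamma'=-6\zeta\gamma\gamma',\quad\cL R_\tau=0,\quad\cL R_\tau'=-2\zeta\gamma R_\tau'.
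\end{equation}
A \emph{step path} is a path taking finitely many values. The results of this section are the following.

\begin{proposition}[Derivatives of $\psi_\circ$]\label{p.hessian}
The function $\psi_\circ(\cdot\,;x)$ is differentiable along segments of $\Q_\infty$, with
\begin{equation}\label{e.gradient}
\partial_q\psi_\circ(q;x)(\alpha)=R_{q(\alpha)}(0,x).
\end{equation}
This is a path with values in $[0,1]$. On paths bounded by $T$, it is a Lipschitz function of $(q,x)\in L^1\times\R$ with values in $L^1$. If $q$ and $q+k$ are step paths, then
\begin{equation}\label{e.hessian}
\frac{\mathrm d}{\mathrm d\theta}\Big|_{\theta=0^+}\la\partial_q\psi_\circ(q+\theta k;x),k\ra\ge\int_0^1R''_{q(\alpha)}(0,x)\,k(\alpha)^2\d\alpha.
\end{equation}
\end{proposition}

\begin{proposition}[Convexity in $\tanh^2$]\label{p.shape}
Let $q$ be a step path and let $0\le v\le\tau\le T$. The two functions
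\[
\frac{R_\tau'(v,\cdot)}{(u\gamma)(v,\cdot)}\qquad\text{and}\qquad\frac{R_\tau'(v,\cdot)}{(\tanh^2)'}
\]
are nonnegative and nondecreasing on $(0,\infty)$.
\end{proposition}

\begin{corollary}\label{c.convex}
Let $\h$ be integrable, with $|\h|$ unimodal and $\E(\tanh^2)''(\h)\ge0$. Then $\E\psi_\circ(\cdot\,;\h)$ is convex on $\Q_1$.
\end{corollary}

Since $(\tanh^2)''=2(1-\tanh^2)(1-3\tanh^2)$, the last assumption is \eqref{e.criterion}.

\subsection{The maximum principle}

We first record some decay estimates. The derivatives of the flow $x\mapsto X_\tau$, started from $X_v=x$, are bounded by deterministic constants. The first derivative is $\exp(2\int_v^\tau\zeta\gamma)\ge1$. The drift of $X$ is bounded by $2$. Differentiating the identity $u(v,x)=\E[\tanh X_T\mid X_v=x]$, and then the definition of $R_\tau$, we get for every $j\ge1$
\begin{equation}\label{e.decay}
\gamma\ge c\,e^{-2|x|},\qquad|\partial_x^ju|+|\partial_x^jR_\tau|\le C_j\,e^{-2|x|},
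\end{equation}
with constants depending on $T$. Also, $u/x$ is smooth and positive, and $|u|$ is bounded below on $\{|x|\ge1\}$. Hence $\kappa$ and the even functions
\[
V=\frac{\gamma'}{u},\qquad W=\frac{R_\tau'}{u\gamma}
\]
are smooth in $x\in\R$, and they are bounded together with their $x$-derivatives.

In the rest of this subsection and in the next one, $q$ is a step path. All these functions are then smooth in $(v,x)$ between the jumps of $\zeta$, and continuous across the jumps.

\begin{lemma}\label{l.mp}
Let $w$ be a bounded function on $[0,\tau]\times\R_+$ with this regularity. Assume that
\[
\cL w+bw'+cw\le0\qquad\text{for }x>0,
\]
where $b\le C(1+1/x)$ and $c\le C$. If $w\ge0$ on $\{v=\tau\}\cup\{x=0\}$, then $w\ge0$.
\end{lemma}

\begin{proof}
For $A$ large, $w_\eps=w+\eps e^{A(\tau-v)}(1+x^2)$ satisfies the differential inequality strictly. It is positive for $v=\tau$, for $x=0$, and for $x$ large. If it has a zero, take one with the largest $v$. At this point, $w_\eps'=0$ and $w_\eps''\ge0$, and the right derivative in $v$ is nonnegative. This contradicts the strict inequality. Hence $w_\eps>0$, and we let $\eps\to0$.
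\end{proof}

Every function to which we apply this lemma is odd in $x$, so the condition at $x=0$ always holds.

\begin{lemma}\label{l.basic}
For $x\ge0$, we have $R_\tau'\ge0$ and $0\le\kappa\le2u\le2\tanh x$.
\end{lemma}

\begin{proof}
By \eqref{e.eqs}, Lemma~\ref{l.mp} applies to $R_\tau'$ and to $-\gamma'$, whose terminal values are $2u\gamma\ge0$ and $-\tanh''\ge0$. This gives $R_\tau'\ge0$ and $\kappa\ge0$.

Next, $\cL(\gamma+u^2)=2(1-\zeta)\gamma^2$. So $w=(\gamma+u^2)'=\gamma(2u-\kappa)$ satisfies
\[
\cL w+2\zeta\gamma w=4(1-\zeta)\gamma\gamma'\le0.
\]
Since $w(T,\cdot)=0$, we get $\kappa\le2u$. Finally, $w=\tanh x-u$ vanishes at time $T$ and satisfies
\[
\cL w=-2\sech^2x\,(\tanh x-\zeta u)\le-2\sech^2x\cdot w.
\]
Hence $u\le\tanh x$.
\end{proof}

\subsection{Convexity in \texorpdfstring{$\tanh^2$}{tanh squared}}

We compare $R_\tau$ with $\tanh^2$ through the intermediate function $u^2$.

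\begin{proof}[Proof of Proposition~\ref{p.shape}]
We work on $x>0$ and use the product rule $\cL(w_1w_2)=w_1\cL w_2+w_2\cL w_1+2w_1'w_2'$. By Lemma~\ref{l.basic}, $u$ is concave there, so that
\begin{equation}\label{e.signs}
\gamma/u\le1/x,\qquad(\gamma/u)'\le0,\qquad V\le0,\qquad W\ge0.
\end{equation}

\emph{Step 1.} We show that $V'\ge0$. Inserting $\gamma'=Vu$ into \eqref{e.eqs} gives
\[
\cL V+\frac{2\gamma}uV'+6\zeta\gamma V=0.
\]
We differentiate in $x$ and obtain
\[
\cL V'+\frac{2\gamma}uV''+\Big(8\zeta\gamma+2\Big(\frac\gamma u\Big)'\Big)V'=-6\zeta\gamma'V\le0.
\]
The terminal value $V(T,x)=-2\sech^2x$ is increasing on $x>0$. By \eqref{e.signs}, Lemma~\ref{l.mp} applies and gives $V'\ge0$.

\emph{Step 2.} We show that $W'\ge0$. By \eqref{e.eqs}, we have $\cL(u\gamma)=(2V-2\zeta\gamma)u\gamma$. Inserting $R_\tau'=Wu\gamma$ into the equation for $R_\tau'$ gives
\[
\cL W+2\Big(\frac\gamma u-\kappa\Big)W'+2VW=0,\qquad W(\tau,\cdot)=2.
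\]
We differentiate in $x$ and use Step~1:
\[
\cL W'+2\Big(\frac\gamma u-\kappa\Big)W''+2\Big(\zeta\gamma+\Big(\frac\gamma u\Big)'-\kappa'+V\Big)W'=-2V'W\le0.
\]
Since $\kappa'$ is bounded and $W'(\tau,\cdot)=0$, Lemma~\ref{l.mp} gives $W'\ge0$. This proves the assertion on the first function.

\emph{Step 3.} By Lemma~\ref{l.basic},
\[
\Big(\log\frac{\gamma}{\sech^2x}\Big)'=2\tanh x-\kappa\ge0.
\]
Thus $u$ is a convex function of $\tanh x$. It vanishes at $0$, so $u/\tanh x$ is nondecreasing as well. Therefore
\[
\frac{R_\tau'}{(\tanh^2)'}=\frac W2\cdot\frac u{\tanh x}\cdot\frac\gamma{\sech^2x}
\]
is a product of nonnegative nondecreasing functions.
\end{proof}

\subsection{The Hessian}

\begin{proof}[Proof of Proposition~\ref{p.hessian}]
\emph{Step 1.} We linearize the equations with respect to $\zeta$. Let $q$ and $\tilde q=q+k$ be paths bounded by $T$, and mark with a tilde the objects attached to $\tilde q$. Set $\eta=\tilde\zeta-\zeta$. We have $|\eta|_{L^1}=|k|_{L^1}$ and, for every bounded measurable $G$,
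\begin{equation}\label{e.fubini}
\int_0^T\eta(\tau)G(\tau)\d\tau=-\int_0^1\int_{q(\alpha)}^{\tilde q(\alpha)}G(\tau)\d\tau\d\alpha.
\end{equation}
The differences $\Delta=\tilde\Phi-\Phi$ and $\Gamma=\tilde R_\tau-R_\tau$ solve
\begin{align*}
\cL\Delta&=-\eta\tilde u^2-\zeta(\Delta')^2,&\Delta(T,\cdot)&=0,\\
\cL\Gamma&=-2(\eta\tilde u+\zeta\Delta')\tilde R_\tau',&\Gamma(\tau,\cdot)&=\big(2u\Delta'+(\Delta')^2\big)(\tau,\cdot).
\end{align*}
The first equation can also be read as a linear equation with drift $\zeta(u+\tilde u)$ and right side $-\eta\tilde u^2$. The transition operators of a diffusion whose drift has bounded derivatives are bounded on each space $C^j_b(\R)$. By Duhamel's formula, first $\Delta$ and then $\Gamma$ are therefore $O(|k|_{L^1})$ in each $C_b^j$.

We can now remove the tildes and the terms $(\Delta')^2$ from the right sides, at a cost of $O(|k|_{L^1}^2)$. This gives
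\begin{align}
\Delta(v,\cdot)&=\int_v^T\eta(\tau)R_\tau(v,\cdot)\d\tau+O(|k|_{L^1}^2)\quad\text{in }C^1_b,\label{e.Delta}\\
\Gamma(0,x)&=\int_0^T\eta(\tau')K(\tau,\tau')\d\tau'+O(|k|_{L^1}^2).\label{e.Gamma}
\end{align}
Here $X_0=x$, and $K$ is the symmetric continuous kernel given for $\tau\le\tau'$ by
\[
K(\tau,\tau')=2\,\E\big[(uR_{\tau'}')(\tau,X_\tau)\big]+2\int_0^\tau\zeta(v)\,\E\big[(R_\tau'R_{\tau'}')(v,X_v)\big]\d v.
\]

\emph{Step 2.} Formula \eqref{e.gradient} follows from \eqref{e.Delta} and \eqref{e.fubini}. By It\^o's formula,
\begin{equation}\label{e.rho}
\partial_\tau R_\tau(0,x)=\rho(\tau):=2\,\E\,\gamma(\tau,X_\tau)^2\in[0,2].
\end{equation}
So \eqref{e.gradient} defines a path. Its Lipschitz dependence on $(q,x)$ follows from \eqref{e.rho}, the bound on $\Gamma$, and \eqref{e.decay}.

By \eqref{e.fubini}, \eqref{e.Gamma} and \eqref{e.rho}, the right derivative of $\partial_q\psi_\circ(q+\theta k;x)(\alpha)$ at $\theta=0$ is
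\[
\rho(q(\alpha))k(\alpha)-\int_0^1K(q(\alpha),q(\beta))k(\beta)\d\beta.
\]
For $k=1$, we can compute this derivative in another way. Adding $\theta$ to $q$ inserts an initial time interval of length $\theta$ on which $\zeta=0$. Hence
\[
\partial_q\psi_\circ(q+\theta;x)(\alpha)=\E R_{q(\alpha)}(0,x+\sqrt{2\theta}Z),
\]
and therefore
\[
\rho(q(\alpha))-\int_0^1K(q(\alpha),q(\beta))\d\beta=R''_{q(\alpha)}(0,x).
\]
By the symmetry of $K$, the left side of \eqref{e.hessian} exceeds the right side by
\[
\frac12\int_0^1\!\!\int_0^1K(q(\alpha),q(\beta))\,(k(\alpha)-k(\beta))^2\d\alpha\d\beta.
\]
By Lemma~\ref{l.basic}, $u$ and all the $R_\tau'$ have the sign of their space variable. Thus $K\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.convex}]
Step paths are dense in $\Q_1$. By Proposition~\ref{p.hessian} and dominated convergence, it suffices to show that $\E R''(\h)\ge0$, where $R=R_\tau(0,\cdot)$ is attached to a step path.

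Let $x_0\ge0$ be a mode of $|\h|$. By Khinchine's theorem \cite[Section~V.9]{F}, $|\h|$ has the law of $x_0+UY$, where $U$ is uniform on $[0,1]$ and independent of $Y$. Necessarily $x_0+Y\ge0$. Let $c\ge0$ be the value of $R'/(\tanh^2)'$ at $x_0$, understood as a limit if $x_0=0$, and set $G=R'-c(\tanh^2)'$. By Proposition~\ref{p.shape}, $G$ is nonpositive on $[0,x_0]$ and nonnegative on $[x_0,\infty)$. Integrating over $U$ gives
\[
\E G'(|\h|)=\E\Big[\frac{G(x_0+Y)}Y\Big]\ge0,
\]
where the ratio is read as $G'(x_0)\ge0$ when $Y=0$. Since $G'$ is even, we conclude that $\E R''(\h)\ge c\,\E(\tanh^2)''(\h)\ge0$.
\end{proof}

\begin{remark}\label{r.unimodal}
If $|\h|$ has a nonincreasing density on $\R_+$, then $x_0=0$ and $\E(\tanh^2)''(\h)=\E[(\tanh^2)'(Y)/Y]\ge0$. So \eqref{e.criterion} holds for every Gaussian field whose mean is at most its standard deviation in absolute value.

Without unimodality, \eqref{e.criterion} does not imply convexity. Let $\h$ equal $0$ with probability $1/10$ and $L$ otherwise. For large $L$, \eqref{e.criterion} holds. Along constant paths, the second derivative of $\E\psi_\circ(\cdot\,;\h)$ at $q=L^2/8$ is
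\[
-\E(\sech^2)''(\h+LZ/2)=-\frac{16}{L^3}\Big(\frac1{10}\phi''(0)+\frac9{10}\phi''(2)+o(1)\Big),
\]
where $\phi$ is the density of $Z$. This is negative for large $L$.
\end{remark}

\section{Proof of the main result}\label{s.main}

We write
\[
\J_{t,q}(r,p)=\psi(r)+\la p,q-r\ra+t\int_0^1\xi(p).
\]
A pair $(r,p)$ is a \emph{critical point} of $\J_{t,q}$ if $r=q+t\nabla\xi(p)$ and $p=\partial_q\psi(r)$. In this case $0\le p\le\lambda$ coordinatewise.

Let $(e_s)$ be the canonical basis of $\R^\sS$. If $p_s(\alpha)>\lambda_s$, then $\J_{t,q}(Q\1_{[\alpha,1)}e_s,p)$ tends to $-\infty$ as $Q\to\infty$. The supremum defining $\cH[\psi]$ can thus be restricted to $p\le\lambda$, and $\cH[\psi]$ is Lipschitz in $q$ for the $L^1$ norm. We will also use that uniformly bounded sets of paths are relatively compact in $L^1$.

For $m\in(-1,1)$, let
\[
g_m(r)=\sup_{y\in\R}\{\psi_\circ(r;y)+ym\}.
\]
For bounded $r$, the supremum is attained at the unique $y$ with $u(0,y)=m$, and this point depends continuously on $r$. Hence $g_m$ has derivative $\partial_q\psi_\circ(r;y)$ at $r$. We rely on the following results.

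\begin{theorem}[\cite{BM,C}]\label{t.input}
Suppose that the fields are deterministic, and let $t\ge0$ and $q\in\Q_2^\sS$.
\begin{enumerate}
\item Each $g_m$ is convex. The limit $f(t,q)$ exists and equals
\[
\inf_{m\in(-1,1)^\sS}\cH[G_m](t,q),\qquad\text{where }G_m(r)=\sum_{s}\lambda_s\big(g_{m_s}(r_s)-\h_sm_s\big).
\]
\item There is a critical point $(r,p)$ of $\J_{t,q}$ such that $f(t,q)=\J_{t,q}(r,p)$.
\end{enumerate}
\end{theorem}

Part (1) is \cite[Theorem~1.2, (1.14) and Section~6]{BM}. The infimum is taken there over the closed cube, and the function being minimized is continuous. Part (2) is the multi-species version \cite{C} of the critical point representation of \cite{CM}, which applies whenever the free energy converges pointwise. We now pass to random fields.

\begin{proposition}\label{p.bounds}
Let the fields be integrable, and let $t\ge0$ and $q\in\Q_\infty^\sS$. The limit $f(t,q)$ exists, and there is a critical point $(r,p)$ of $\J_{t,q}$ such that
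\[
\cH[\psi](t,q)\le f(t,q)=\J_{t,q}(r,p).
\]
\end{proposition}

\begin{proof}
\emph{Step 1.} Suppose that each $\h_s$ takes finitely many values $h_{s,j}$. Conditionally on the fields, we have a model with deterministic fields and species $(s,j)$. Its covariance function is $\xi\circ\Sigma$, where $(\Sigma x)_s=\sum_jx_{s,j}$. Its path is the lift $\hat q$ of $q$, defined by $\hat q_{s,j}=q_s$. By the law of large numbers, its proportions converge to $\lambda_s\mathbb P[\h_s=h_{s,j}]$. By Theorem~\ref{t.input} and bounded convergence, $f(t,q)$ exists and is the limit free energy of this refined model.

Since $\nabla(\xi\circ\Sigma)$ is a lifted vector, each critical point of the refined model has the form $(\hat r,\pi)$ with $r=q+t\nabla\xi(\Sigma\pi)$ and $\Sigma\pi=\partial_q\psi(r)$. Then $(r,\Sigma\pi)$ is a critical point of $\J_{t,q}$ with the same value.

\emph{Step 2.} We prove the inequality in the same setting, by a constrained minimization modeled on \cite[Section~6]{BCHIM}. Fix a path $p\le\lambda$ and a magnetization vector $m$ of the refined model. Let $r$ minimize $G_m(\hat r)-\la p,r\ra$ over the compact convex set
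\[
\mathcal K=\{r\in\Q^\sS:\ r_s\le q_s(1)+t\partial_s\xi(\lambda)\text{ for every }s\}.
\]
Set $\pi=\partial_qG_m(\hat r)$, $\bar p=\Sigma\pi$, and $k=\int_0^1\nabla\xi((1-\theta)p+\theta\bar p)\d\theta$. Since $\xi$ has nonnegative coefficients and $\bar p\le\lambda$, we have $q+tk\in\mathcal K$. The minimality of $r$ thus gives
\[
0\le\la\bar p-p,q+tk-r\ra=\la\bar p-p,q-r\ra+t\int_0^1\big(\xi(\bar p)-\xi(p)\big).
\]
Choose $\pi$ in the supremum defining $\cH[G_m](t,\hat q)$. By the convexity of $G_m$, the inner infimum is attained at $\hat r$. Using also that $G_m(\hat r)\ge\psi(r)$, we obtain
\[
\cH[G_m](t,\hat q)\ge G_m(\hat r)+\la\bar p,q-r\ra+t\int_0^1\xi(\bar p)\ge\J_{t,q}(r,p)\ge\inf\J_{t,q}(\cdot,p).
\]
We take the infimum over $m$ and the supremum over $p$, and find $f(t,q)\ge\cH[\psi](t,q)$.

\emph{Step 3.} In general, approximate each $\h_s$ within $\eps$ in $L^1$ by a variable taking finitely many values. This changes $\bar F_N$, $\psi$ and $\cH[\psi]$ by at most $\eps$. By Proposition~\ref{p.hessian}, it changes $\partial_q\psi$ by $O(\eps)$ on $\mathcal K$. As $\eps\to0$, the critical points from Step~1 converge in $L^1$ along a subsequence, and their limit has the required properties.
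\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Assume (1). On $\Q_2^\sS$, the function $\psi=\cH[\psi](0,\cdot)$ is a supremum of affine functions. By density, (2) follows.

For a constant path $b\ge0$, formula \eqref{e.gradient} reads $\partial_q\psi_\circ(b;x)=\E\tanh^2(x+\sqrt{2b}Z)$. With $a$ as in Theorem~\ref{t.beyond}, we get
\begin{equation}\label{e.taylor}
\psi(be_s)=\psi(0)+a_sb+\frac{\lambda_s}2\,\E(\tanh^2)''(\h_s)\,b^2+o(b^2)\qquad(b\to0).
\end{equation}
Hence (2) implies (3). Corollary~\ref{c.convex} shows that (3) implies (2).

Finally, assume (2). Let $q\in\Q_\infty^\sS$, and let $(r,p)$ be given by Proposition~\ref{p.bounds}. As observed in \cite{CIM}, the convexity of $\psi$ and the identity $p=\partial_q\psi(r)$ make $r$ a minimizer of $\J_{t,q}(\cdot,p)$. Thus $f(t,q)\le\cH[\psi](t,q)$, and equality holds by Proposition~\ref{p.bounds}. It extends to $q\in\Q_2^\sS$ by Lipschitz continuity.
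\end{proof}

\section{Beyond the threshold}\label{s.beyond}

In this section, $(r_t,p_t)$ is a critical point of $\J_{t,0}$ such that
\begin{equation}\label{e.crit}
f(t,0)=\psi(r_t)-\la p_t,r_t\ra+t\int_0^1\xi(p_t).
\end{equation}

\subsection{High temperature}

\begin{proof}[Proof of Theorem~\ref{t.beyond}~(1)]
As $t\to0$, we have $|r_t|_{L^\infty}=O(t)$. Since $\partial_q\psi(0)=a$, Proposition~\ref{p.hessian} gives $|p_t-a|_{L^1}=O(t)$. Thus
\[
f(t,0)=\psi(0)+t\xi(a)+O(t^2).
\]
It remains to show that
\begin{equation}\label{e.slope}
\limsup_{t\to0}\frac{\cH[\psi](t,0)-\psi(0)}t<\xi(a).
\end{equation}
The choice $p=0$ shows that $\cH[\psi](t,0)\ge\psi(0)$. Let $\pi_t\le\lambda$ achieve the supremum up to $t^2$. For every $r\in\Q_\infty^\sS$, we then have
\[
\psi(0)\le\cH[\psi](t,0)\le\psi(r)-\la\pi_t,r\ra+t\int_0^1\xi(\pi_t)+t^2.
\]
Take a sequence of times that realizes the limit superior in \eqref{e.slope} and along which $\pi_t$ converges in $L^1$ to a path $\pi$. The choice $r=0$ bounds this limit superior by $\int_0^1\xi(\pi)$. Letting $t\to0$ with $r$ fixed gives
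\[
\la\pi,r\ra\le\psi(r)-\psi(0)\qquad\text{for every }r\in\Q_\infty^\sS.
\]
Taking $r=\eps\1_{[\alpha,1)}e_{s'}$ and letting $\eps\to0$, we find $\int_\alpha^1\pi_{s'}\le(1-\alpha)a_{s'}$ for all $\alpha$ and $s'$. As $\pi$ is nondecreasing, this means that $\pi\le a$.

Now let $s$ be as in the statement, and take $r=be_s$ with $b>0$ small. By \eqref{e.taylor}, we get $\int_0^1\pi_s<a_s$. Since $\xi$ is nondecreasing in each variable on $\R_+^\sS$ and $\partial_s\xi(a)>0$, it follows that $\int_0^1\xi(\pi)<\xi(a)$.
\end{proof}

\subsection{Low temperature}

Let $M\ge1$ be a bound on the fields. We set
\[
\eps=\frac1{6M^2},\qquad r_*=\eps^{-2}\1_{[\eps,1)},\qquad\mathcal C=\{q\in\Q_\infty:\ q\ge r_*\}.
\]

\begin{lemma}\label{l.far}
There is $\delta>0$ such that the following holds for every $|x|\le M$.
\begin{enumerate}
\item The function $\psi_\circ(\cdot\,;x)$ is convex on $\mathcal C$.
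\item If $q\in\Q_\infty$ and $q(\alpha)\le\eps^{-2}$, then $\partial_q\psi_\circ(q;x)(\alpha)\le1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q\in\mathcal C$ be a step path, and put $\gamma_0=\gamma(0,0)$. Start $X$ from $0$. By \eqref{e.rho}, we have $2\int_0^T\E\gamma(v,X_v)^2\d v\le1$. For $v<\eps^{-2}$ we have $\zeta(v)\le\eps$, so the equation for $\gamma$ in \eqref{e.eqs} gives $\E\gamma(v,X_v)\ge\gamma_0-\eps$. Hence $2\eps^{-2}(\gamma_0-\eps)_+^2\le1$, and $\gamma_0\le2\eps=1/(3M^2)$.

We now work at time $0$, with $0\le x\le M$. By Lemma~\ref{l.basic}, we have $\gamma+u^2\ge\gamma_0$ and $u\le x\gamma_0$. By Proposition~\ref{p.shape} and the bound $\kappa\le2u$,
\[
R_\tau''\ge W(u\gamma)'\ge W\gamma(\gamma-2u^2)\ge W\gamma\gamma_0(1-3x^2\gamma_0)\ge0.
\]
Part (1) follows from \eqref{e.hessian} and the density of step paths in $\mathcal C$.

The bound $u^2\le\tanh^2x$ extends from step paths to all bounded paths. For $\tau\le\eps^{-2}$ and $|x|\le M$, it gives
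\[
R_\tau(0,x)\le\E\tanh^2\Big(M+2\eps^{-2}+\sqrt2\sup_{v\le\eps^{-2}}|B_v|\Big)=:1-\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.beyond}~(2)]
\emph{Step 1.} We show that, for large $t$,
\begin{equation}\label{e.large}
p_{t,s}(\alpha)>\lambda_s(1-\delta)\qquad\text{for every }s\in\sS\text{ and }\alpha\ge\eps.
\end{equation}
Let $r\in\Q_\infty$ and $|x|\le M$, and let $m=u(0,x)$ be computed with the path $r$. The convex function $g_m$ has value $\psi_\circ(r;x)+xm$ and derivative $\partial_q\psi_\circ(r;x)$ at $r$. Therefore
\[
\psi_\circ(r;x)-\la\partial_q\psi_\circ(r;x),r\ra\le g_m(0)-xm\le\log2+M.
\]
By \eqref{e.crit}, we obtain $f(t,0)\le\log2+M+t\int_0^1\xi(p_t)$. The usual bound on the maximum of $2^N$ Gaussian variables gives $f(t,0)\ge t\xi(\lambda)-2\sqrt{t\xi(\lambda)\log2}-M$. Since $p_t\le\lambda$ is nondecreasing,
\[
\eps\big(\xi(\lambda)-\xi(p_t(\eps))\big)\le\xi(\lambda)-\int_0^1\xi(p_t)=O(t^{-1/2}).
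\]
Our assumption ensures that $\xi(\lambda-\delta\lambda_se_s)<\xi(\lambda)$ for every $s$. This proves \eqref{e.large}.

\emph{Step 2.} By \eqref{e.large} and Lemma~\ref{l.far}~(2), we have $r_t\in\mathcal C^\sS$. By Lemma~\ref{l.far}~(1), $r_t$ minimizes $\J_{t,0}(\cdot,p_t)$ over $\mathcal C^\sS$.

Let $r\in\Q_\infty^\sS$ be arbitrary, and consider the segment from $r$ to $(\max(r_s,r_*))_s\in\mathcal C^\sS$. The coordinates $(s,\alpha)$ that move along this segment satisfy $\alpha\ge\eps$. They increase, and they stay at most $\eps^{-2}$. At these coordinates we have $\partial_q\psi\le p_t$, by Lemma~\ref{l.far}~(2) and \eqref{e.large}. So $\J_{t,0}(\cdot,p_t)$ is nonincreasing along the segment.

Hence $r_t$ minimizes $\J_{t,0}(\cdot,p_t)$ over all of $\Q_\infty^\sS$, and $f(t,0)\le\cH[\psi](t,0)$. The reverse inequality is in Proposition~\ref{p.bounds}.
\end{proof}

\section{General spin distributions}\label{s.general}

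The counterexamples of this section use paths with a single jump. For a nonzero finite measure $\mu$ on $[-1,1]$, $\alpha\in(0,1)$ and $Q\ge0$, the recursive formula for cascades gives
\begin{equation}\label{e.onestep}
\psi_\mu(Q\1_{[\alpha,1)})=-\frac1\alpha\log\E\Lambda_Q^\alpha,\qquad\Lambda_Q=\int e^{\sqrt{2Q}Z\sigma-Q\sigma^2}\d\mu(\sigma).
\end{equation}

\subsection{The classification}

\begin{lemma}\label{l.soft}
Let $\mu$ be a probability measure on $[-1,1]$ under which $\sigma^2$ is not constant.
\begin{enumerate}
\item The function $\psi_\mu$ is not convex.
\item There are $c>0$ and times $t_n$ such that, for the models $\xi(x)=x^n$,
\[
\liminf_{n\to\infty}f_\mu(t_n,0)\ge c\qquad\text{and}\qquad\limsup_{n\to\infty}\cH[\psi_\mu](t_n,0)\le0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b$ be the minimum of $\sigma^2$ on the support of $\mu$, and let $\bar b=\int\sigma^2\d\mu>b$.

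\emph{Step 1.} Let $I$ be an interval with $\mu(I)>0$, and let $m_1,m_2$ be the first two moments of $\mu$ conditioned on $I$. Jensen's inequality gives $\Lambda_Q\ge\mu(I)\exp(\sqrt{2Q}Zm_1-Qm_2)$. By \eqref{e.onestep},
\[
\psi_\mu(Q\1_{[\alpha,1)})\le-\log\mu(I)+Q(m_2-\alpha m_1^2).
\]
Shrinking $I$ to a point of the support at which $\sigma^2=b$, we get
\begin{equation}\label{e.recession}
\limsup_{Q\to\infty}Q^{-1}\psi_\mu(Q\1_{[\alpha,1)})\le(1-\alpha)b.
\end{equation}

\emph{Step 2.} Suppose that $\psi_\mu$ is convex. Since $\psi_\mu(0)=0$, \eqref{e.recession} implies that $\psi_\mu(Q\1_{[\alpha,1)})\le(1-\alpha)bQ$ for every $Q$. We divide by $1-\alpha$ and let $\alpha\to1$. Since $\E\Lambda_Q=1$, this gives
\[
\E[\Lambda_Q\log\Lambda_Q]\le bQ.
\]
The left side is the relative entropy of the law of $\sqrt{2Q}\sigma+Z$ with respect to that of $Z$, where $\sigma\sim\mu$ is independent of $Z$. Centered Gaussians maximize the entropy at fixed second moment, so it is at least $\bar bQ-\frac12\log(1+2\bar bQ)$. This is a contradiction for large $Q$, and (1) is proved.

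\emph{Step 3.} Fix $b<b_1<b_2<\bar b$, and let $t_n=b_1^{-n}$. By \eqref{e.recession}, the infimum in \eqref{e.hopf} is $-\infty$ unless $p\le b$. Choosing $r=0$ there, we get
\[
\cH[\psi_\mu](t_n,0)\le(b/b_1)^n\xrightarrow[n\to\infty]{}0.
\]

\emph{Step 4.} By Hoeffding's inequality, there is $c>0$ such that $\mu^{\otimes N}(|\sigma|^2\le Nb_2)\le e^{-cN}$. Split the partition function as $\mathcal Z_1+\mathcal Z_2$, according to whether $|\sigma|^2\le Nb_2$ or not. We have $\E\mathcal Z_1\le e^{-cN}$.

Realize $H_N$ as a homogeneous polynomial of degree $n$, and let $M_N=N^{-1}\max_{|\sigma|^2=N}H_N(\sigma)$. Since $1-x^n\le n(1-x)$ on $[-1,1]$, the Sudakov--Fernique inequality gives $\E M_N\le\sqrt n$. By homogeneity, the exponent at $\sigma$ is at most
\[
N(\sqrt2M_Ny-y^2),\qquad\text{where }y=\Big(\frac{|\sigma|^2}{Nb_1}\Big)^{n/2}.
\]
In $\mathcal Z_2$ we have $y\ge(b_2/b_1)^{n/2}$. For all large $n$, it follows that $\mathcal Z_2\le e^{-cN}$ on the event $\{M_N\le2\sqrt n\}$. In all cases, $\mathcal Z_2\le e^{NM_N^2/2}$. Hence
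\[
\log(\mathcal Z_1+\mathcal Z_2)\le\log(\mathcal Z_1+e^{-cN})+\1_{\{M_N>2\sqrt n\}}\log\big(1+e^{N(c+M_N^2/2)}\big).
\]
By Jensen's inequality, the first term on the right has expectation at most $\log2-cN$. By Gaussian concentration of $M_N$, the expectation of the second term tends to $0$ as $N\to\infty$. Thus $f_\mu(t_n,0)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.class}]
It is clear that (1) implies (2).

\emph{Step 1.} We show that each of (2) and (3) implies (4). For a unit vector $e$, let $\mu_e$ be the law of $e\cdot\sigma$. For every scalar path $r$, we have $\psi_\mu(r\,ee^{\mathsf T})=\psi_{\mu_e}(r)$. So (3) implies that $\psi_{\mu_e}$ is convex.

For $\xi(A)=(e\cdot Ae)^n$, the quantity $f_\mu(t,0)$ is the free energy $f_{\mu_e}(t,0)$ of the scalar model with covariance function $x^n$. Restricting the infimum in \eqref{e.hopf} to paths of the form $r\,ee^{\mathsf T}$ gives $\cH[\psi_\mu](t,0)\le\cH[\psi_{\mu_e}](t,0)$. So (2) implies that $f_{\mu_e}(t,0)\le\cH[\psi_{\mu_e}](t,0)$ for all $t\ge0$ and $n\ge2$.

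In both cases, Lemma~\ref{l.soft} shows that $(e\cdot\sigma)^2$ is $\mu$-almost surely constant, for every $e$. By polarization, $\sigma\sigma^{\mathsf T}$ is constant, so $\mu=w\delta_\sv+(1-w)\delta_{-\sv}$. Suppose that $\mu$ is not a point mass, and define $h$ by $\tanh h=2w-1$. For $e=\sv/|\sv|$, the model with spin distribution $\mu_e$ is the Ising model in the field $h$, up to a rescaling and an additive constant. Theorem~\ref{t.main} in case (3), and Theorem~\ref{t.beyond}~(1) in case (2), give $\tanh^2h\le1/3$. This is the inequality $w(1-w)\ge1/6$.

\emph{Step 2.} We check that $f_\mu\ge\cH[\psi_\mu]$ for every $\mu$. By \cite[Theorem~1.1]{BCHIM}, there are functions $\chi_\nu$ of the path, indexed by single-spin laws $\nu$, such that $f_\mu=\min_\nu\cH[\chi_\nu]$. In the notation of that paper, $\chi_\nu=H(\nu\,|\,\mu)+\varphi^\nu$. Taking $t=0$ and $r=q$ in \eqref{e.hopf} shows that $\psi_\mu=f_\mu(0,\cdot)\le\chi_\nu$ on bounded paths. The claim follows because $\cH$ preserves order.

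\emph{Step 3.} Assume (4). If $\mu=\delta_\sv$, then $\psi_\mu(q)=\int_0^1\sv\cdot q\sv$ is linear and $f_\mu(t,q)=\psi_\mu(q)+t\xi(\sv\sv^{\mathsf T})$. The choice $p=\sv\sv^{\mathsf T}$ gives $\cH[\psi_\mu]\ge f_\mu$.

Otherwise, with $h$ as above, we have $\psi_\mu(q)=\psi_\circ(\sv\cdot q\sv;h)+\log\cosh h$. This is convex by Corollary~\ref{c.convex}. Up to the same constant, $f_\mu(t,q)$ is the Ising free energy with field $h$, path $\sv\cdot q\sv$, and covariance function $x\mapsto\xi(x\,\sv\sv^{\mathsf T})$. This function has nonnegative coefficients by \cite[Lemma~2.1]{BCHIM}. We apply Theorem~\ref{t.main}, and restrict the supremum in \eqref{e.hopf} to scalar paths multiplied by $\sv\sv^{\mathsf T}$. This gives $\cH[\psi_\mu]\ge f_\mu$ again. Together with Step~2, we obtain (1) and (3).
\end{proof}

\subsection{Finitely many constraints}

To prove Theorem~\ref{t.moments}, we split each atom of a measure into two nearby atoms of very different weights. The constraints do not distinguish these two atoms, but a strong enough cascade field does.

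\begin{proof}[Proof of Theorem~\ref{t.moments}]
After discarding redundant coordinates, we may assume that $1,g_1,\dots,g_d$ are linearly independent. Choose a finite symmetric set $A\subset(-1,1)\setminus\{0\}$ such that $g(A)$ affinely spans $\R^d$. For $w\in(0,1)$ and small $\delta>0$, let
\[
\mu=\frac1{|A|}\sum_{x\in A}\big((1-w)\delta_x+w\,\delta_{x+\delta\operatorname{sgn}x}\big),\qquad\bar g=\int g\d\mu.
\]
We use \eqref{e.onestep} with $\alpha=1/2$, together with the identity
\[
-z^2+\sqrt{2Q}z\sigma-Q\sigma^2=-(z-\sqrt{Q/2}\,\sigma)^2-Q\sigma^2/2.
\]
The last term is absorbed by a shift of $y_1$ in \eqref{e.constrained}. This gives
\begin{equation}\label{e.phi}
\varphi_{\mu,g}(Q\1_{[1/2,1)})=\frac{Q\bar g_1}2+\log(2\pi)-2\log\inf_{y\in\R^d}\mathcal I(Q,y),
\end{equation}
where
\[
\mathcal I(Q,y)=\int_\R\Big(\int e^{-(z-\sqrt{Q/2}\,\sigma)^2+y\cdot(g(\sigma)-\bar g)}\d\mu(\sigma)\Big)^{1/2}\d z.
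\]

Fix $\theta>0$, take $Q=2\theta/\delta^2$, and let $\delta\to0$. The two Gaussian bumps attached to the same $x\in A$ stay at distance $\sqrt\theta$. The distances between bumps attached to different points diverge. For every $y$, we therefore have
\[
\mathcal I(2\theta/\delta^2,y)\longrightarrow n_w(\theta)\,|A|^{-1/2}\sum_{x\in A}e^{y\cdot(g(x)-g_A)/2},
\]
where $g_A$ is the average of $g$ over $A$ and
\[
n_w(\theta)=\int_\R\big((1-w)e^{-z^2}+we^{-(z-\sqrt\theta)^2}\big)^{1/2}\d z.
\]
The functions $\mathcal I(Q,\cdot)$ are convex. Their limit tends to infinity with $|y|$, because $g(A)$ affinely spans $\R^d$. So their infima converge to the minimum of the limit, which is $n_w(\theta)|A|^{1/2}$ by Jensen's inequality.

The function $n_0$ is constant, and
\[
\frac{\partial}{\partial w}\Big|_{w=0^+}\log n_w(\theta)=\frac12\,\E\big[e^{2\sqrt\theta Z-\theta}-1\big]=\frac{e^\theta-1}2
\]
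is strictly convex in $\theta$. We can thus fix $w$ so small that $\log n_w(1)+\log n_w(3)>2\log n_w(2)$. For small $\delta$, the function \eqref{e.phi} then violates midpoint convexity at the three points $Q=2/\delta^2$, $4/\delta^2$ and $6/\delta^2$.
\end{proof}

\end{document}
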